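# LEARNING WHAT TO FORGET: LOCAL MINIMA OF PENALISED DEEP CRITICS IGNORE GAUSSIAN DISTRACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An encoder trained by a value loss is meant to discard inputs that say nothing about return. Existing federated theory shows that noise-free parameters are a fixed point, but not that a deep network approaches them. We study networks of any depth whose first layer is affine with a free bias, under Gaussian distractors independent of the state and target. With any positive weight decay, every local minimum of the population loss puts exactly zero weight on the distractors. With no penalty, a smooth critic such as a tanh network has noise-free output at every local minimum, for finitely many states and almost every target. We also classify the scalar finite-variance laws that the penalty erases for every smooth loss: they are the Gaussian, Pearson IV (including Student) and inverse-gamma laws. For smooth networks in a norm-bounded region, a group-lasso penalty gives the noisy and clean empirical objectives the same local minima. The sample size required is logarithmic in the number of distractors. Consequently, a federated actor–critic whose encoder is fitted this way stays exactly noise-free under heterogeneous physics, bootstrapped targets and AR(1) noise. This needs a first round that ignores observations, and noise that restarts each round. The population theorem fails when the policy objective replaces the value loss.

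## 1 INTRODUCTION

In federated reinforcement learning (FedRL), clients with different physics train one model. Their observations often contain distractors, which affect neither dynamics nor reward. Anonymous (2027) finds that a shared encoder copes with appended Gaussian distractors when only the value loss trains it, a design called *critic routing*. Most of the benefit disappears when the policy gradient trains the encoder too.

The theory in that paper starts from the set where the first-layer distractor weights $E$ vanish. It proves that expected training preserves this set, and it analyses local stability for linear encoders. It leaves open what a deep network does far from the set, and whether later layers suppress noise that the first layer passes on.

These questions seem to require an understanding of the loss landscape of a deep network. Averaging a predictor over the noise lowers its squared error, but the average is usually not a network of the same architecture. That observation therefore does not exclude local minima that use the noise. For most noise laws, we show that such minima can exist.

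Gaussian noise is special because it enters the network as a random shift of the first-layer bias $b$. The loss $L$ then solves a heat equation, in which the bias plays the role of space and the squared scale of $E$ plays the role of time. For noise covariance $\Sigma$,

$$\langle E,\nabla_E L\rangle=\operatorname{tr}\big(\nabla_b^2L\;E\Sigma E^\top\big).\tag{1}$$

Suppose that shrinking $E$ raises the loss to first order. Then the loss has negative curvature in the bias, so the point is not a local minimum. Nothing about the later layers enters this argument.

**Contributions.** (i) We prove that population local minima ignore independent Gaussian distractors, for any architecture with a free first-layer bias and a positive weight penalty. A generic version holds without a penalty for finite state sets. (ii) We determine exactly which scalar finite-variance laws have the penalised property. (iii) For smooth, norm-bounded networks with a group-lasso penalty, we obtain exact removal from finite, temporally dependent data, and carry it through the actor–critic loop. (iv) We give a federation in which the penalised policy objective is maximised by reading the noise.

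## 2 Related work

**Irrelevant directions in neural networks.** The closest result is by Mousavi-Hosseini et al. (2023). Using Stein's lemma, they show that SGD drives the first layer of a two-layer network to the relevant subspace under Gaussian inputs. Their weight decay must be large enough to dominate a curvature term. Our starting observation is that this term is the Hessian in the bias, so second-order optimality gives it the right sign. For statements about local minima, this removes the threshold, the depth restriction, and the Gaussian assumption on relevant inputs. Beneventano et al. (2024) attribute support learning to SGD noise. Jordan et al. (2021) study automatic noise removal in kernel models.

**Sparse-input networks.** Feng & Simon (2017) and Dinh & Ho (2020) analyse group penalties on input weights, with guarantees for global minimisers. Loh & Wainwright (2017) obtain support recovery at stationary points under restricted strong convexity. Our result concerns false positives only. It covers every local minimum in a norm-bounded region and needs no convexity, identifiability or realisability.

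**Gaussian smoothing.** Identity (1) is a form of Price's theorem (Price, 1958). Iwakiri et al. (2022) use the heat equation to adapt the smoothing width in Gaussian homotopy. The link between quadratic Stein kernels and Pearson laws is classical (Diaconis & Zabell, 1991). We use it to classify loss landscapes.

**Representations in RL.** Ni et al. (2024) and Voelcker et al. (2024) study distractors under auxiliary losses, with learning dynamics analysed for linear encoders. Halvagal et al. (2026) find empirically that value and policy objectives induce different invariances.

## 3 Problem: value regression with exogenous inputs

An observation is $o=[s;\xi]\in\mathbb R^{D}$, with state $s\in\mathbb R^d$, distractors $\xi\in\mathbb R^m$ and $D=d+m$. The network reads it only through

$$h=b+Wo=b+W_ss+E\xi\in\mathbb R^r.$$

We write $W_j$ for the columns of $W$ and $e_j$ for those of $E$. The learner does not know which columns form $E$.

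All later parameters, shared or personal, are collected in $w$. Put $\theta_0=(w,b,W_s)\in\mathbb R^p$ and $\theta=(\theta_0,E)$. A sample $Z$ contains the client index, the state and a target $y$. Its loss is $\ell(w,h;Z)$, for example $(V(w,h)-y)^2$. The law of $Z$ is an arbitrary mixture over clients, and any penalty on $w$ can be included in $\ell$.

**Objectives.** The clean loss, the noisy loss and the penalised objective are

$$F(\theta_0)=\mathbb E\,\ell(w,b+W_ss;Z),\qquad L(\theta)=\mathbb E\,\ell(w,b+Wo;Z),\qquad \Phi=L+\lambda\sum_{j\le D}\|W_j\|^q.$$

The case $q=2$ is weight decay and $q=1$ is the group lasso. The bias is not penalised. We write $\hat L$ and $\hat\Phi$ for the versions computed from $n$ samples, always with $q=1$.

## 4 Penalised critic routing

**Settled points.** Fix a radius $R\ge1$. We call $\theta$ *settled* if

$$\Big\|\nabla_{W_j}\hat L+\lambda\frac{W_j}{\|W_j\|}\Big\|\le\frac\lambda4\ \text{ whenever }W_j\ne0,\qquad\text{and}\qquad \nabla_b^2\hat L\succeq-\frac{\lambda}{4R}I.\tag{2}$$

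Every local minimum of $\hat\Phi$ is settled. The following procedure finds a settled point. Its constants $\Lambda$ and $M$ are smoothness bounds specified in Appendix A.

> **Algorithm 1.** Repeat:
> 1. Take a proximal gradient step on $\hat\Phi$ with step size $1/\Lambda$, projecting $w$ onto its constraint set.
> 2. Stop if (2) holds.
> 3. If the curvature condition fails, move $b$ by $\lambda/(4RM)$ along a lowest eigenvector of $\nabla_b^2\hat L$. Choose the sign whose inner product with $\nabla_b\hat L$ is nonpositive.

A server can run it by averaging client gradients and $r\times r$ bias Hessians.

**Federated rounds.** In round $t$, the clients act and compute targets using observations only through the encoder $\theta_{t-1}$. This covers Monte Carlo returns, TD targets and GAE. The server fits a settled point $\theta_t$ with the targets held fixed. The actor heads are then updated by any rule that leaves the encoder unchanged.

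## 5 Theory: why no local minimum keeps the noise

Appendix A gives the assumptions, full statements and proofs.

**Any positive penalty suffices (Theorem 1).** For independent Gaussian distractors, every local minimum of $\Phi$ has $E=0$. The network need not be smooth. Under weight decay and a $C^2$ loss, gradient flow from almost every initial point can converge only to $E=0$. Weight decay is rotation invariant, so the distractors may also occupy an unknown subspace orthogonal to the state.

**Without a penalty (Theorem 2).** When $\lambda=0$, $E$ need not vanish, since a disconnected unit may keep its weights. The output still ignores the noise at every local minimum of the squared loss. We prove this for smooth definable critics, finitely many states and almost every target. For tanh networks with LayerNorm, it shows that later layers cancel whatever noise the first layer retains.

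**Which laws are erased (Theorem 3).** Among scalar laws of finite variance, the conclusion of Theorem 1 holds for all smooth losses exactly for the Gaussian, Pearson IV and inverse-gamma families. Student noise is therefore erased. Uniform, Laplace and binary noise can each be retained at a strict local minimum.

**Exact removal from finite data (Theorem 4).** Consider a smooth network in a norm-bounded region, with a group-lasso penalty. With high probability, the local minima of the empirical objective are exactly those of the distractor-free objective, padded with zeros. At fixed norm bounds and penalty, the required sample size grows as $\log m$. AR(1) correlation $\rho$ multiplies it by $(1+\rho)/(1-\rho)$.

**The closed loop (Theorem 5).** Exact zeros prevent noise from feeding back through the actor or the bootstrap. Suppose the first round ignores observations and each round restarts the noise. Under the conditions of Theorem 4, all fitted encoders then have $E=0$ with high probability, whatever the clients' physics.

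**Why routing matters (Proposition 6).** Expected return is a nonlinear function of the noise-averaged policy, so it need not satisfy (1). We give a two-client example in which every maximiser of the penalised return reads an i.i.d. Gaussian distractor.

## 6 Discussion

A free bias and a positive penalty are enough to exclude local minima of value regression that use Gaussian distractors. Depth and client heterogeneity play no part in the reason. The classification also suggests caution with benchmarks, since appended Gaussian noise has a protection that most other laws lack.

**Scope.** We prove that distractors are removed, not that the critic is accurate or the policy optimal. Distractors must enter linearly and be independent of the state and target. Theorem 2 describes local minima and makes no convergence claim. The converse in Theorem 3 uses a purpose-built smooth head. The finite-sample bound has high polynomial degree in $R$ and $1/\lambda$. Theorem 5 analyses the scheme of Section 4, which differs from unpenalised PPO run for a fixed number of Adam steps.

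## A THEORY: SETTING, STATEMENTS AND PROOFS

**Reading guide.** Lemma 1 and Lemma 2 are standard. Theorems 1–3 concern the population loss. Theorem 4 replaces (1) with a uniform empirical version, and Theorem 5 iterates it.

### A.1 ASSUMPTIONS

Throughout, $b$ is unconstrained and unpenalised.

- **A1** (independent Gaussian block). $\xi\sim\mathcal N(0,\Sigma)$ is independent of $Z$, with $\Sigma\succ0$.
- **A2** (growth). For each $(w,W_s)$, the clean loss $F$ is measurable in $b$ and grows at most polynomially.
- **A3** (dependent sample). Given $Z_1,\dots,Z_n$, the vectors $\xi_1,\dots,\xi_n$ are centred and jointly Gaussian. Each has covariance $\Sigma\succ0$, with $\Sigma_{jj}\le1$. Their joint covariance is at most $\kappa(I_n\otimes\Sigma)$.
- **A4** (smooth head). The parameter $w$ ranges over a compact convex set $\mathcal W$. Each $\ell_i=\ell(\cdot,\cdot;Z_i)$ is nonnegative and $C^3$. On $\mathcal W\times\mathbb R^r$, its derivatives of orders one to three have operator norm at most $M$, where $M\ge2$. State coordinates are bounded by $M$.

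For bounded states and targets, A4 holds with some $M$ for the squared loss of any tanh network, including LayerNorm with a positive stabiliser.

### A.2 ANY POSITIVE PENALTY SUFFICES (THEOREM 1)

**Theorem 1.** *Assume A1–A2, $\lambda>0$ and $q\in\{1,2\}$.*

*(a) Every local minimum of $\Phi$ has $E=0$.*

*(b) Let $q=2$ and $L\in C^2$. Wherever $\nabla_b^2L\succeq-(\lambda/\|\Sigma\|)I$, we have $\|E\|_F\le\|\nabla_E\Phi\|_F/\lambda$.*

*(c) In the setting of (b), the initial points from which the gradient flow of $\Phi$ converges to a point with $E\ne0$ form a Lebesgue null set.*

**Lemma 1** (heat equation). *Fix $\theta$, put $A=E\Sigma^{1/2}$, and define $u(\beta,t)=L(w,b+A\beta,W_s,tE)$ for $\beta\in\mathbb R^m$ and $t>0$. Under A1–A2, $u$ is smooth and $\partial_tu=t\,\Delta_\beta u$.*

*Proof.* Let $f(x)=F(w,b+Ax,W_s)$. By independence,

$$u(\beta,t)=\int f(x)\,(2\pi t^2)^{-m/2}e^{-\|x-\beta\|^2/(2t^2)}\,dx.$$

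The kernel satisfies the equation, and A2 permits differentiation under the integral. □

For $L\in C^2$, the lemma at $(\beta,t)=(0,1)$ is identity (1).

**Lemma 2** (saddle avoidance). *Let $\Psi$ be $C^2$ on a Euclidean space. For almost every initial point, if the gradient flow of $\Psi$ converges, its limit has $\nabla\Psi=0$ and $\nabla^2\Psi\succeq0$.*

*Proof.* Lee et al. (2019) prove the following. If $G$ is a $C^1$ map with everywhere invertible Jacobian, only a null set of points converges under iteration to fixed points whose Jacobian has spectral radius above one.

Multiply $\Psi$ by a smooth compactly supported cutoff equal to one on the ball of radius $k$. Let $G$ be the time-one map of the resulting gradient flow. It is a $C^1$ diffeomorphism, and its Jacobian at a critical point inside the ball is $e^{-\nabla^2\Psi}$. A convergent trajectory has a critical limit and stays inside one of these balls. Take the union of the null sets over integers $k$. □

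**Proof of Theorem 1.** (a) The function $u(\beta,t)+\lambda t^q\sum_j\|e_j\|^q$ has a local minimum at $(0,1)$. The second-order condition in $\beta$ and the first-order condition in $t$ give

$$0\le\Delta_\beta u(0,1)=\partial_tu(0,1)=-q\lambda\sum_j\|e_j\|^q.$$

Hence $E=0$.

(b) By (1),

$$\langle E,\nabla_E\Phi\rangle\ge2\lambda\|E\|_F^2-\frac{\lambda}{\|\Sigma\|}\operatorname{tr}(E\Sigma E^\top)\ge\lambda\|E\|_F^2.$$

Apply Cauchy–Schwarz.

(c) Since $\nabla_b^2\Phi=\nabla_b^2L$, this follows from Lemma 2 and (b). □

### A.3 WITHOUT A PENALTY (THEOREM 2)

**Theorem 2.** *Assume A1. Let the state take $S$ values, with fixed positive probabilities, and let $\ell=(V(w,h)-y)^2$ with $\mathbb Ey^2<\infty$. Suppose $V$ is smooth and definable in an o-minimal structure. Suppose also that $V$ and $\nabla V$ grow at most polynomially in $h$, locally uniformly in $w$.*

*Then, for Lebesgue-almost every vector $\bar y=(\mathbb E[y\mid s])_s\in\mathbb R^S$, every local minimum of $L$ satisfies*

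$$V(w,b+W_ss+E\xi)=V(w,b+W_ss)\qquad\text{for all states }s\text{ and all }\xi\in\mathbb R^m.$$

Tanh networks with stabilised LayerNorm qualify, being definable in the real exponential field.

*Proof.* Put $v(\theta_0)=(V(w,b+W_ss))_s$. Then $F=\|v-\bar y\|^2+\text{const}$, in the inner product weighted by the state probabilities.

*Step 1: for almost every $\bar y$, the map $v$ takes countably many values on the critical points of $F$.* We use the stratification theorem for definable maps (van den Dries & Miller, 1996, 4.8). It partitions $\mathbb R^p$ into finitely many $C^2$ submanifolds, each mapped by $v$ submersively onto a $C^2$ submanifold of $\mathbb R^S$.

Let $\theta_0$ be critical, and let $\mathcal M$ be the image of its stratum. Then $\bar y-v(\theta_0)$ is normal to $\mathcal M$ at $v(\theta_0)$. The map $(x,\nu)\mapsto x+\nu$ on the normal bundle of $\mathcal M$ is a $C^1$ map between manifolds of dimension $S$. By Sard's theorem, almost every $\bar y$ is a regular value for all of these finitely many maps. The preimage of a regular value is discrete, hence countable. Fix such a $\bar y$.

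*Step 2: every noise slice of a local minimum is critical.* Let $\theta$ be a local minimum of $L$. By Lemma 1, $U(\beta,\tau)=u(\beta,\sqrt\tau)$ solves $\partial_\tau U=\frac12\Delta_\beta U$, and it has a local minimum at $(0,1)$.

The strong maximum principle (Evans, 2010, §2.3.3) says that a solution attaining its minimum over a cylinder at the centre of the top face is constant on that cylinder. So $u(\beta,1)$ is constant for small $\beta$. The points $(w,b+A\beta,W_s,E)$ are then also local minima of $L$. Their gradients in $\theta_0$ vanish:

$$\mathbb E\,\nabla F(w,b+A\beta+A\zeta,W_s)=0\quad\text{for small }\beta,\qquad\zeta\sim\mathcal N(0,I_m).$$

The derivatives of this expression at $\beta=0$ are the Hermite coefficients of $x\mapsto\nabla F(w,b+Ax,W_s)$. This function is continuous with polynomial growth, so it vanishes everywhere.

*Step 3.* By Steps 1 and 2, the continuous map $x\mapsto v(w,b+Ax,W_s)$ has countable range. Its domain is connected, so it is constant. □

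### A.4 WHICH LAWS ARE ERASED (THEOREM 3)

Let $\xi$ be scalar with law $\mu$, mean zero and variance one. This normalisation loses nothing: the bias absorbs a shift, and rescaling only changes $\lambda$. Put $k(x)=\mathbb E[\xi\mathbf 1\{\xi>x\}]\ge0$. By Fubini's theorem,

$$\mathbb E[\xi g(\xi)]=\int g'(x)k(x)\,dx\tag{3}$$

for every $C^1$ function $g$ with bounded derivative. In particular, $\int k=1$.

**Theorem 3.** *Fix $\lambda>0$ and $q\in\{1,2\}$. The following are equivalent.*

*(i) For every $r$ and every $F\in C^2(\mathbb R^r)$ with bounded first and second derivatives, every local minimum of $(b,e)\mapsto\mathbb EF(b+e\xi)+\lambda\|e\|^q$ has $e=0$.*

*(ii) $k(x)\,dx=\tau(x)\,\mu(dx)$ for a polynomial $\tau$ of degree at most two that is nonnegative on all of $\mathbb R$.*

*(iii) Some affine image of $\xi$ has density proportional to one of*

$$e^{-x^2/2},\qquad (1+x^2)^{-a}e^{c\arctan x}\ \ (a>\tfrac32,\ c\in\mathbb R),\qquad x^{-a}e^{-1/x}\mathbf 1\{x>0\}\ \ (a>3).$$

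*When these conditions fail, a strict local minimum with $e\ne0$ exists for $r=1$ and $F=V^2$, with $V$ smooth and bounded.*

To apply (i) to a network, take a coordinate independent of $Z$ and of the other distractors. Hold the remaining parameters fixed and average over the remaining variables.

*Proof.* Write $\mathbf x=(1,x)^\top$ and $\boldsymbol\xi=(1,\xi)^\top$. The nonnegative polynomials of degree at most two are the forms $\tau(x)=\mathbf x^\top Q\mathbf x$ with $Q\succeq0$.

*(ii) implies (i).* We first show $Q_{22}<1$. Integrating (ii) gives $Q_{11}+Q_{22}=1$. If $Q_{11}=0$, then $\tau=x^2$, and $\mu$ has density $k(x)/x^2$ away from zero. This is not integrable, because $k$ is bounded away from zero on some interval $[0,\epsilon]$. Hence $Q_{11}>0$.

Suppose $(b,e)$ is a local minimum with $e\ne0$. Put $f(x)=F(b+ex)$ and $\lambda'=\lambda\|e\|^q$. Then $\mathbb Ef(\beta+t\xi)+\lambda't^q$ has a local minimum at $(0,1)$. Therefore $\mathbb E[\xi f'(\xi)]=-q\lambda'$ and

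$$\mathcal H:=\mathbb E[f''(\xi)\boldsymbol\xi\boldsymbol\xi^\top]+\operatorname{diag}\big(0,\,q(q-1)\lambda'\big)\succeq0.$$

By (3) and (ii), $\mathbb E[\tau(\xi)f''(\xi)]=-q\lambda'$. This gives the contradiction

$$0\le\operatorname{tr}(Q\mathcal H)=q\lambda'\big((q-1)Q_{22}-1\big)<0.$$

*Failure of (ii) gives the counterexample.* Consider the linear space of pairs

$$\Big(\mathbb E[\varphi(\xi)\boldsymbol\xi\boldsymbol\xi^\top],\ -\!\int\varphi k\Big),\qquad\varphi\in C_c^\infty(\mathbb R).$$

Suppose it misses the open convex cone of pairs whose first entry is positive definite and whose second is positive. By separation, there is a nonzero pair $(Q,c)$ with $Q\succeq0$ and $c\ge0$ such that $\tau\,d\mu=c\,k\,dx$. If $c>0$, then (ii) holds. If $c=0$, then $\mu$ is carried by the zeros of a nonzero nonnegative polynomial of degree at most two. It is then a point mass, which is impossible.

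So some $\varphi$ has $\mathbb E[\varphi(\xi)\boldsymbol\xi\boldsymbol\xi^\top]\succ0$ and $\int\varphi k<0$. Choose $f$ with $f''=\varphi$ and $\mathbb Ef'(\xi)=0$. By (3),

$$\mathbb Ef'(\xi)=0,\qquad\mathbb E[\xi f'(\xi)]<0,\qquad\mathbb E[f''(\xi)\boldsymbol\xi\boldsymbol\xi^\top]\succ0.\tag{4}$$

We now make $f$ bounded. Let $\chi\in C_c^\infty$ equal one near zero, and put $f_n(x)=(f(x)-c_nx)\chi(x/n)$, with $c_n$ chosen so that $\mathbb Ef_n'(\xi)=0$. Since $f$ grows at most linearly, $c_n\to0$. The first two derivatives of $f_n$ are uniformly bounded and converge pointwise to those of $f$. Hence (4) holds for $f_n$ when $n$ is large.

Scale this $f_n$ so that $\mathbb E[\xi f_n'(\xi)]=-q\lambda$, and add a constant to make it positive. Call the result $F=V^2$. At $(b,e)=(0,1)$, the objective has zero gradient and positive definite Hessian.

*(ii) implies (iii).* Away from the zeros of $\tau$, the law $\mu$ has density $k/\tau$, so $k'=-xk/\tau$. If $\tau$ is constant, this gives the first family. If $\tau$ is a quadratic with no real root, it gives the second.

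Otherwise $\tau=Q_{22}(x-x_0)^2$, with $x_0\ne0$ because $Q_{11}>0$. On each side of $x_0$,

$$k(x)=C\,|x-x_0|^{-1/Q_{22}}\exp\Big(\frac{x_0}{Q_{22}(x-x_0)}\Big).$$

Since $k$ is bounded, $C=0$ on the side that does not contain zero. Thus $k$ has no jump at $x_0$, and $\mu$ has no atom there. This gives the third family. The restrictions on $a$ express finite variance.

*(iii) implies (ii).* For the three densities $\pi$, take $\tau_0=1$, $1+x^2$ and $x^2$ respectively. Then $(\tau_0\pi)'/\pi$ equals $-x$, $2(1-a)x+c$ and $(2-a)x+1$. Each is affine with negative slope, and $\tau_0\pi$ vanishes at both ends of the support. Integrating over the support shows that the root of the affine function is the mean. Integrating from $x$ to infinity and standardising gives (ii). □

### A.5 EXACT REMOVAL FROM FINITE DATA (THEOREM 4)

Fix $\lambda\in(0,1]$ and $B\ge R\ge1$, with $\mathcal W$ inside the ball of radius $B$. Define

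$$\Theta=\Big\{\theta:\ w\in\mathcal W,\ \|b\|\le B,\ \sum_j\|W_j\|\le R\Big\},\qquad N=\min\big\{m,\ \lceil(108MR^2/\lambda)^2\rceil\big\}.$$

Local minima are taken over $w\in\mathcal W$, with $b$ and $W$ unconstrained.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Assume A3–A4, $\delta\in(0,1)$ and*

$$n\ge\frac{C\kappa M^2R^2}{\lambda^2}\Big[(p+rN)\log\frac{2MB}{\lambda}+N\log(2m)+\log\frac1\delta\Big].\tag{5}$$

*Then, with probability at least $1-\delta$, all of the following hold.*

*(a) Every settled point in $\Theta$ has $E=0$.*

*(b) A point $(\theta_0,E)\in\Theta$ is a local minimum of $\hat\Phi$ if and only if $E=0$ and $\theta_0$ is a local minimum of the distractor-free objective $\hat\Phi(\cdot,0)$.*

*(c) Run Algorithm 1 with $\Lambda=2M^3D$ from any point with $w\in\mathcal W$ and $\hat\Phi\le\lambda R$. It stops within*

$$I=1+\lambda R\max\{128\Lambda/\lambda^2,\ 192M^2R^3/\lambda^3\}$$

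*iterations. If the initial bias has norm at most $B-2I$, the output has $E=0$.*

*(d) Write $W_j=\alpha_jU_j$ with scalar gains $\alpha_j$, and run gradient flow on $\hat L+\frac\lambda2\sum_j(\alpha_j^2+\|U_j\|^2)$. For almost every initial point, if the flow converges and its limit defines a point of $\Theta$, then that point has $E=0$.*

Part (d) uses the Hadamard form of the lasso (Hoff, 2017). It shows that ordinary weight decay suffices once each input has a learned gain.

Let $g_i$ and $H_i$ be the gradient and Hessian of $\ell_i$ in $h$, evaluated at $h_i=b+Wo_i$. For each distractor coordinate $j$, the empirical error in Stein's identity is

$$\Gamma_j(\theta)=\nabla_{e_j}\hat L-(\nabla_b^2\hat L)(E\Sigma)_j=\frac1n\sum_i\big[g_i\xi_{ij}-H_i(E\Sigma)_j\big].$$

Here $(E\Sigma)_j$ is the $j$th column. Its norm is at most $R$ on $\Theta$, because the entries of $\Sigma$ lie in $[-1,1]$.

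**Lemma 3** (uniform Stein identity). *Under the hypotheses of Theorem 4, with probability at least $1-\delta$, every $j\le m$ satisfies*

$$\frac1n\sum_i\xi_{ij}^2\le4\qquad\text{and}\qquad\sup_{\theta\in\Theta}\|\Gamma_j(\theta)\|\le\frac\lambda4.$$

*Proof.* Condition on $Z_1,\dots,Z_n$.

*Step 1: column norms.* The vector $(\xi_{ij})_{i\le n}$ has covariance at most $\kappa I_n$ and expected norm at most $\sqrt n$. By Gaussian concentration, the first claim fails with probability at most $me^{-n/(2\kappa)}$. Let $\mathcal A$ be the event on which it holds.

*Step 2: a fixed parameter.* Fix $\theta\in\Theta$, an index $j$ and a unit vector $z$. Let $X_i=z^\top[g_i\xi_{ij}-H_i(E\Sigma)_j]$. This is a function of $\xi_i$ alone. Gaussian integration by parts gives $\mathbb EX_i=0$, and $|X_i|\le M(|\xi_{ij}|+R)$. By symmetrisation and convexity,

$$\mathbb Ee^{tX_i}\le\mathbb E\cosh(2tX_i)\le\tfrac12\mathbb E\cosh(4tM\xi_{ij})+\tfrac12\cosh(4tMR)\le e^{8t^2M^2R^2}.$$

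We use the Gaussian Hölder inequality of Chen et al. (2015, Theorem 1). If centred jointly Gaussian blocks $\xi_i$ have covariance at most $\kappa$ times its block diagonal, then $\mathbb E\prod_if_i(\xi_i)\le\prod_i(\mathbb Ef_i(\xi_i)^\kappa)^{1/\kappa}$ for all measurable $f_i\ge0$.

Taking $f_i=e^{tX_i}$ gives $\mathbb Ee^{t\sum_iX_i}\le e^{8n\kappa t^2M^2R^2}$. Hence

$$\Pr\Big(\frac1n\sum_iX_i>x\Big)\le\exp\Big(-\frac{nx^2}{32\kappa M^2R^2}\Big).$$

Take $x=\lambda/24$, and let $z$ range over a $\frac12$-net of the sphere with at most $5^r$ points. For an absolute constant $c>0$,

$$\Pr\big(\|\Gamma_j(\theta)\|>\lambda/12\big)\le5^r\exp\Big(-\frac{c\,n\lambda^2}{\kappa M^2R^2}\Big).\tag{6}$$

*Step 3: continuity.* For $\theta,\theta'\in\Theta$, put $\Delta=\|w-w'\|+(n^{-1}\sum_i\|h_i-h_i'\|^2)^{1/2}$. On $\mathcal A$, A4 and Cauchy–Schwarz give

$$\|\Gamma_j(\theta)-\Gamma_j(\theta')\|\le M(2+R)\Delta+M\|((E-E')\Sigma)_j\|.\tag{7}$$

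Define the norm $|\theta|=\|w\|+\|b\|+\sum_l\|W_l\|$. On $\mathcal A$ we have $\Delta\le M|\theta-\theta'|$, so the right side of (7) is at most $4M^2R|\theta-\theta'|$.

*Step 4: sparsification.* We use Maurey's sampling argument (Pisier, 1981). Work on $\mathcal A$, and fix $\theta\in\Theta$ and $j$. If $N=m$ or $E=0$, take $E'=E$. Otherwise let $a=\sum_l\|e_l\|\le R$. Draw an index $l$ with probability $\|e_l\|/a$, and form the matrix whose only nonzero column is $ae_l/\|e_l\|$, in position $l$. Let $E'$ average $N$ independent copies.

Then $E'$ has mean $E$, has at most $N$ nonzero columns, and satisfies $(\theta_0,E')\in\Theta$. Taking expectations over the draws,

$$\mathbb E\Big[\frac1n\sum_i\|(E-E')\xi_i\|^2+\|((E-E')\Sigma)_j\|^2\Big]\le\frac{4R^2+R^2}{N}.$$

Choose a realisation that meets this bound. By (7), replacing $E$ with $E'$ changes $\Gamma_j$ by at most $9MR^2/\sqrt N\le\lambda/12$.

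*Step 5: a finite net.* There are at most $m^N$ sets of $N$ distractor columns. For each set, the points of $\Theta$ supported on it lie in a $|\cdot|$-ball of radius $3B$ and dimension $p+rN$. Choose a deterministic $\epsilon$-net of these points, with $\epsilon=\lambda/(48M^2R)$. It has at most $(1+6B/\epsilon)^{p+rN}$ elements. By Step 3, moving to the net changes $\Gamma_j$ by at most $\lambda/12$.

Apply (6) to every net point and every $j$. Under (5), the union bound and Step 1 have total failure probability at most $\delta$. The three errors of $\lambda/12$ sum to $\lambda/4$. □

**Proof of Theorem 4.** Work on the event of Lemma 3.

(a) Let $a=\sum_j\|e_j\|$. The first condition in (2) gives $\langle E,\nabla_E\hat L\rangle\le-\frac34\lambda a$. Since $\operatorname{tr}(E\Sigma E^\top)\le a^2\le Ra$, the second condition and Lemma 3 give

$$\langle E,\nabla_E\hat L\rangle=\operatorname{tr}(\nabla_b^2\hat L\,E\Sigma E^\top)+\sum_j\langle e_j,\Gamma_j\rangle\ge-\tfrac14\lambda a-\tfrac14\lambda a.$$

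Hence $a=0$.

(b) A local minimum is settled, so $E=0$ by (a). It is then a local minimum of the restricted objective as well.

Conversely, at $(\theta_0,0)\in\Theta$ we have $\nabla_{e_j}\hat L=\Gamma_j$. By continuity, these gradients have norm at most $\lambda/2$ on a small ball around the point. On that ball,

$$\hat\Phi(\theta_0',E)\ge\hat\Phi(\theta_0',0)+\frac\lambda2\sum_j\|e_j\|.$$

So local minimality of $\theta_0$ implies that of $(\theta_0,0)$.

(c) The gradient of $\hat L$ is Lipschitz with constant at most $M(1+n^{-1}\sum_i\|o_i\|^2)\le\Lambda$. A proximal step $\theta\to\theta^+$ therefore lowers $\hat\Phi$ by at least $\frac\Lambda2\|\theta^+-\theta\|^2$. Each nonzero column of the new point satisfies

$$\nabla_{W_j}\hat L(\theta)+\Lambda(W_j^+-W_j)+\lambda W_j^+/\|W_j^+\|=0.$$

The residual in the first condition of (2) is thus at most $2\Lambda\|\theta^+-\theta\|$. If that condition fails, the step has lowered $\hat\Phi$ by at least $\lambda^2/(128\Lambda)$.

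If the second condition fails, put $\eta=\lambda/(4R)$. By Taylor's theorem, the bias move of length $\eta/M$ lowers $\hat\Phi$ by at least

$$\frac\eta2\Big(\frac\eta M\Big)^2-\frac M6\Big(\frac\eta M\Big)^3=\frac{\lambda^3}{192M^2R^3}.$$

Since $\hat\Phi\ge0$, the iteration bound follows. Descent keeps $\sum_j\|W_j\|\le R$, and each iteration moves $b$ by at most $M/\Lambda+\eta/M\le2$. The output therefore lies in $\Theta$, and (a) applies.

(d) By Lemma 2, we may assume that the limit is critical and has $\nabla_b^2\hat L\succeq0$. Criticality reads

$$\alpha_j\nabla_{W_j}\hat L+\lambda U_j=0,\qquad\langle U_j,\nabla_{W_j}\hat L\rangle+\lambda\alpha_j=0.$$

These equations imply $\|U_j\|^2=\alpha_j^2=\|W_j\|$. If $W_j\ne0$, they give $\nabla_{W_j}\hat L=-\lambda W_j/\|W_j\|$. The limit is settled, and (a) applies. □

### A.6 THE CLOSED LOOP AND THE ACTOR (THEOREM 5, PROPOSITION 6)

**Theorem 5.** *Run $T$ rounds of the scheme in Section 4 with $K$ clients of arbitrary physics. Each round pools $n$ samples, with a fixed number from each client. Assume the following.*

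1. *Each client starts every round with a fresh stationary Gaussian AR(1) chain, with covariance $I_m$ and correlation $\rho\in[0,1)$. It is independent of the past, of the other chains, and of the environment and action randomness.*
2. *In round 1, actions and targets do not use observations. Random actions with a zero bootstrap are one example.*
3. *A4 holds in every round, and every $\theta_t$ is a settled point in $\Theta$, found by any method from any start.*

*If (5) holds with $\kappa=(1+\rho)/(1-\rho)$ and with $\delta/T$ in place of $\delta$, then, with probability at least $1-\delta$, all of $\theta_1,\dots,\theta_T$ have $E=0$. Every policy built on these encoders is then unaffected by any change to the distractors.*

*The same conclusion holds if each client fits its own settled point in $\Theta$ and the server averages them, provided each client's sample satisfies (5) with $\delta/(KT)$.*

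*Proof.* Condition on everything before round $t$, and suppose that $t=1$ or that $\theta_{t-1}$ has $E=0$. Induction over time steps shows that the round's states, actions and rewards are functions of the past and of the environment and action randomness. The same is true of its targets. The samples $Z_i$ are therefore independent of the round's distractors.

The distractor covariance is block diagonal over clients, with blocks $(\rho^{|i-i'|})_{i,i'}\otimes I_m$. Its row sums are at most $(1+\rho)/(1-\rho)$, so A3 holds. By Theorem 4(a), round $t$ is the first to fail with probability at most $\delta/T$. Sum over $t$.

For local fitting, apply the same argument to each client. An average of zero blocks is zero. □

**Proposition 6.** *There is a two-client federation with one i.i.d. standard Gaussian distractor, and a one-unit tanh Gaussian actor with a free bias, for which the following holds. For $q\in\{1,2\}$ and all sufficiently small $\lambda>0$, the penalised mean return $J(b,e)-\lambda|e|^q$ attains its maximum, and every maximiser has $e\ne0$.*

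The example uses the familiar value of randomisation when the context is hidden (Singh et al., 1994).

*Proof.* Index the clients by $k=\pm1$, and let the discount be $0.9$. Both clients start in state $s=0$. An action within $10^{-3}$ of $k$ gives reward one and ends the episode. Any other action gives reward zero and leaves the state unchanged.

The actor draws $a\sim\mathcal N(\tanh(b+e\xi),\sigma^2)$, with $\sigma=10^{-4}$. If $p_k$ is client $k$'s success probability per step, then

$$J=\frac12\sum_{k=\pm1}\frac{p_k}{0.1+0.9p_k}.$$

When $e=0$, the action has a fixed Gaussian law. One of the two target windows is at distance at least $0.999$ from its mean. At that distance, every Gaussian density is below $1/4$. The corresponding $p_k$ is at most $5\cdot10^{-4}$, so $J<0.51$.

When $b=0$ and $e\to\infty$, both $p_k$ tend to a limit above $0.499$. Hence $J>0.9$ at some finite $e$, and the penalised return there exceeds $0.8$ for small $\lambda$.

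It remains to show that the maximum is attained. On the set where the penalised return is at least $0.8$, the penalty bounds $e$. For bounded $e$ and $|b|\to\infty$, the action law tends to a single Gaussian, so $b$ is bounded on this set too. The set is therefore compact and nonempty. It contains every maximiser and no point with $e=0$. □
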